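# Primal recovery from dual subgradient schemes for inconsistent convex programs: optimality without multipliers, and the shortest averaging window for regular step lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a subgradient method is applied to the Lagrange dual of an inconsistent convex program over a compact set. The step-length-weighted averages of the subproblem solutions are known to approach the points of least infeasibility. For linear programs they are also known to minimize the objective over these points. We prove the latter property for every such convex program, assuming only that the step lengths vanish and have a divergent sum, and that the subproblem errors vanish.

We then determine which other averages work, when the step lengths decrease regularly and the errors are at most proportional to them. Least infeasibility is reached in every run if and only if the total variation of the weights vanishes. Optimality follows if, in addition, certain thin sets of iterations receive vanishing weight. This second condition is also necessary, provided that the weights do not concentrate on the distant past. In particular, the mean of the last $N_t$ subproblem solutions approaches optimality in every run if and only if $N_t$ grows at least in proportion to the cumulative step length. For harmonic step lengths the threshold is $\log t$.

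**Mathematics Subject Classification** 90C25 · 90C30 · 90C46 · 40C05

## 1 Introduction and motivation

A dual subgradient method produces one Lagrangian subproblem solution per iteration. These solutions need not converge, so a primal solution is usually recovered by averaging them. For consistent programs possessing Lagrange multipliers this is justified in [9] for weights proportional to the step lengths, and in [8,16] for weights that favour later iterations.

Önnheim, Gustavsson, Strömberg, Patriksson and Larsson [12] considered programs whose relaxed constraints cannot be satisfied. The dual iterates then diverge, yet the averages approach the points of least infeasibility. For linear programs they solve the *selection problem* of minimizing the objective over those points. The proof uses Lagrange multipliers of the selection problem. A nonlinear selection problem need not have any, and this case was left open [12, Sect. 8].

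We settle that case and then address a harder question: how much of its history must the method average over? For regular step lengths the answer depends on the goal. Any window of recent iterations whose length tends to infinity yields least infeasibility. To guarantee optimality, the number of iterations in the window must be at least of the order of the sum of all step lengths taken. Below this threshold there are runs in which no convex combination of the points in the window succeeds.

## 2 Preliminaries and main result

We study the program to

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in X. \tag{2.1}$$

Throughout, $X\subset\mathbb R^n$ is nonempty, convex and compact, and $f$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are finite convex functions. We assume neither consistency nor a constraint qualification. Let $\mathcal L(x,u):=f(x)+u^\top g(x)$ and $\theta(u):=\min_{x\in X}\mathcal L(x,u)$. With $\|\cdot\|$ the Euclidean norm and $[\cdot]_+$ the projection onto $\mathbb R^m_+$, define

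$$X_0^*:=\operatorname*{arg\,min}_{x\in X}\|[g(x)]_+\|,\qquad f^*:=\min_{x\in X_0^*}f(x),\qquad X_f^*:=\operatorname*{arg\,min}_{x\in X_0^*}f(x).$$

A *run* of the conditional $\varepsilon$-subgradient method starts at some $u^0\in\mathbb R^m_+$ and satisfies

$$x^t\in X,\qquad \mathcal L(x^t,u^t)\le\theta(u^t)+\epsilon_t,\qquad u^{t+1}=\big[u^t+\alpha_t(g(x^t)-\eta^t)\big]_+ , \tag{2.2}$$

where $\{\eta^t\}$ is bounded, $\eta^t\le0$ and $(\eta^t)^\top u^t=0$. We call the run *exact* if all subproblems are solved to optimality and $\eta^t\equiv0$. With $\Lambda_t:=\sum_{s=0}^{t-1}\alpha_s$, we always assume that

$$0<\alpha_t\to0,\qquad \Lambda_t\to\infty,\qquad 0\le\epsilon_t\to0. \tag{2.3}$$

*Weights* are numbers $\mu_s^t\ge0$ such that $\sum_{s=0}^{t-1}\mu^t_s=1$ and $\mu_s^t=0$ for $s\ge t$. They define the ergodic sequence

$$\bar x^t:=\sum_{s=0}^{t-1}\mu_s^tx^s,\qquad t\ge1.$$

We write $\mu^t(S):=\sum_{s\in S}\mu_s^t$, and call $\mu_s^t=\alpha_s/\Lambda_t$ the *classical weights*.

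### 2.1 Known convergence results in the case of inconsistency

**Theorem 2.1** (Convergence for the classical weights [12, Thm. 2.3]) *Assume (2.3), $\sum_t\alpha_t^2<\infty$ and $\sum_t\alpha_t\epsilon_t<\infty$, and use the classical weights. Then $\operatorname{dist}(\bar x^t;X_0^*)\to0$. If (2.1) is a linear program and $\epsilon_t\equiv0$, then $\operatorname{dist}(\bar x^t;X_f^*)\to0$.*

Our proofs do not use this theorem.

### 2.2 Outline and main result

When treating general weights we impose the regularity assumption

$$\{\alpha_t\}\text{ is nonincreasing},\qquad \{(t+1)^\nu\alpha_t\}\text{ is nondecreasing for some }\nu>0,\qquad \epsilon_t=O(\alpha_t). \tag{2.4}$$

It admits $\alpha_t=a(t+1)^{-q}$ with $0<q\le1$, and $\alpha_t=a/(b+ct)$, where $a,b,c>0$. For $s\ge 1$ and $k\ge0$, assumptions (2.3) and (2.4) give

$$\Lambda_s=o(s),\qquad 1\le\frac{\alpha_s}{\alpha_{s+k}}\le\Big(1+\frac k{s+1}\Big)^\nu,\qquad 1\le\frac{\Lambda_{s+k}}{\Lambda_s}\le1+\frac ks. \tag{2.5}$$

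**Definition 2.2** (Thin sets) A set $S$ of nonnegative integers is *thin* if $|S\cap[s,s+\Lambda_s)|=o(\Lambda_s)$ as $s\to\infty$.

We consider three conditions on the weights:

$$V_t:=\sum_{s\ge0}|\mu^t_{s+1}-\mu^t_s|\to0; \tag{W1}$$

$$\mu^t(S)\to0\quad\text{for every thin set }S; \tag{W2}$$

$$\lim_{c\downarrow0}\ \limsup_{t\to\infty}\ \mu^t(\{s\mid\Lambda_s<c\Lambda_t\})=0. \tag{R}$$

Condition (R) is used only to prove necessity. Under (2.4) it holds whenever $\mu_s^t/\alpha_s$ is nondecreasing in $s<t$, as is assumed in [8,16].

**Theorem 2.3** (Main result) *Fix step lengths and errors satisfying (2.3).*

(a) *For the classical weights, $\operatorname{dist}(\bar x^t;X_f^*)\to0$ in every run on every program (2.1).*

*Assume now also (2.4), and fix arbitrary weights.*

(b) *We have $\operatorname{dist}(\bar x^t;X_0^*)\to0$ in every run on every program (2.1) if and only if (W1) holds.*

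(c) *If (W1) and (W2) hold, then $\operatorname{dist}(\bar x^t;X_f^*)\to0$ in every run on every program (2.1). Conversely, if the weights satisfy (R) and violate (W1) or (W2), then this convergence fails in an exact run on an inconsistent program with affine $f$ and $g$ and with $m\le4$.*

**Corollary 2.4** (The shortest window) *Assume (2.3) and (2.4), and let $1\le N_t\le t$ be integers. The arithmetic mean of $x^{t-N_t},\dots,x^{t-1}$ approaches $X_f^*$ in every run on every program (2.1) if and only if*

$$\liminf_{t\to\infty}N_t/\Lambda_t>0 .$$

*If this condition fails, then in some exact run even the distance between $X_f^*$ and the convex hull of these points fails to tend to zero.*

Part (a) removes from Theorem 2.1 the linearity of the program, the exact subproblem solutions and both summability assumptions. It is proved in Sect. 3 by subtracting a linear drift from the dual iterates. Section 4 estimates the mean dual velocity over short windows. Sections 5 and 6 establish sufficiency and necessity, respectively, in (b) and (c). Section 7 treats specific averaging rules and shows that a strictly convex objective makes averaging unnecessary.

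Besides [12], the closest results are those of Sherali and Choi [16] and of Gustavsson et al. [8]. They give sufficient conditions on the weights for consistent programs possessing multipliers. Their conditions keep $\mu_s^t/\alpha_s$ bounded, so that for harmonic step lengths a window must contain a fixed fraction of all iterations.

The selection problem is known to be solved by augmented Lagrangian methods; see [5,6] and, without multipliers, Andrews et al. [1]. These methods are implicit in the dual, and their subproblems contain a quadratic coupling term. Giang-Tran et al. [7] solve smooth bilevel problems by a conditional gradient method with one specially designed average. Sakabe [14] quantifies the divergence of gradient methods on smooth convex functions that are unbounded below. None of these works characterizes the admissible weights. Condition (W1) is Lorentz's condition of strong regularity from summability theory [10].

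## 3 Dual divergence along the vector of least infeasibility

The set $K:=g(X)+\mathbb R^m_+$ is closed and convex. Let $d$ be its element of least norm, and define

$$\rho(p):=\big(\max\{0,\|p\|^2-\|d\|^2\}\big)^{1/2},\qquad \Delta(u):=f^*+d^\top u-\theta(u).$$

The following facts are standard; compare [14, Prop. 2.5].

**Lemma 3.1** (The vector of least infeasibility)

(a) *We have $d\ge0$, $d^\top p\ge\|d\|^2$ for all $p\in K$, and $X_0^*=\{x\in X\mid g(x)\le d\}$.*

(b) *If $d^\top p\ge\|d\|^2$, then $\|p-d\|\le\rho(p)$.*

(c) *The function $\Delta$ is convex, and $0\le\Delta(u+\sigma d)\le\Delta(u)$ for all $u\ge0$ and $\sigma\ge0$.*

*Proof* If $p\in K$ then $[p]_+\in K$, so $d=[d]_+$. The second claim in (a) is the optimality condition for $d$, and (b) follows by expanding $\|p-d\|^2$. For $x\in X$ we have $\|[g(x)]_+\|\ge\|d\|$, with equality only if $[g(x)]_+=d$. Equality holds whenever $g(x)\le d$, and such points exist since $d\in K$. This completes (a).

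For $x^*\in X_f^*$ and $u\ge0$ we have $\theta(u)\le\mathcal L(x^*,u)\le f^*+d^\top u$. Moreover, (a) gives $\theta(u+\sigma d)\ge\theta(u)+\sigma\|d\|^2$. Since $\theta$ is concave, (c) follows. □

Choose $\Gamma$ such that $\|g(x)\|\le\Gamma$ on $X$ and $\|g(x^s)-\eta^s\|\le\Gamma$ for all $s$. We interpolate the run by setting, for $\lambda\in[\Lambda_s,\Lambda_{s+1})$,

$$u(\lambda):=\big[u^s+(\lambda-\Lambda_s)(g(x^s)-\eta^s)\big]_+,\qquad x(\lambda):=x^s,\qquad e(\lambda):=\epsilon_s+2\Gamma^2\alpha_s .$$

Both $u(\cdot)$ and $\theta$ are Lipschitz with constant $\Gamma$. We also put

$$w(\lambda):=u(\lambda)-\lambda d,\qquad E(\lambda_1,\lambda_2):=2\int_{\lambda_1}^{\lambda_2}e(\lambda)\,d\lambda .$$

By (2.3), $e(\lambda)\to0$ and $E(0,\lambda)=o(\lambda)$.

**Lemma 3.2** (Differential inequalities) *For almost every $\lambda$, with the argument $\lambda$ suppressed, we have $u'\ge g(x)$ and*

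$$(u')^\top(u-v)\le\theta(u)-\theta(v)+e\quad\text{for all }v\ge0, \tag{3.1}$$

$$\tfrac12(\|w\|^2)'+f(x)-f^*+\Delta(u)\le e. \tag{3.2}$$

*Proof* Let $p:=g(x^s)-\eta^s\ge g(x^s)$. At almost every $\lambda\in[\Lambda_s,\Lambda_{s+1})$, each coordinate satisfies either $u_i'=p_i$ or $u_i=u_i'=0\ge p_i$. Hence $u'\ge g(x)$, and

$$(u')^\top u=p^\top u\le g(x^s)^\top u^s+\Gamma^2\alpha_s\le\theta(u^s)+\epsilon_s-f(x^s)+\Gamma^2\alpha_s\le\theta(u)-f(x)+e .$$

Together with $(u')^\top v\ge g(x)^\top v\ge\theta(v)-f(x)$, this gives (3.1). Since $u'\in K$, we also have

$$(w')^\top w=(u')^\top u-d^\top u-\lambda\big(d^\top u'-\|d\|^2\big)\le(u')^\top u-d^\top u,$$

which gives (3.2). □

For $d=0$, inequality (3.2) is a form of the familiar drift-plus-penalty inequality [11].

For integers $0\le a<b$, with $\tau:=\Lambda_b-\Lambda_a$, define the window averages

$$x^{a,b}:=\frac1\tau\sum_{s=a}^{b-1}\alpha_sx^s,\qquad F^{a,b}:=\frac1\tau\sum_{s=a}^{b-1}\alpha_sf(x^s),\qquad v^{a,b}:=\frac{u^b-u^a}\tau .$$

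Convexity and the inequality $u'\ge g(x)$ yield

$$f(x^{a,b})\le F^{a,b},\qquad g(x^{a,b})\le v^{a,b}. \tag{3.3}$$

In particular, $v^{a,b}\in K$. Since $w(\Lambda_b)=w(\Lambda_a)+\tau(v^{a,b}-d)$, integrating (3.2) gives

$$F^{a,b}-f^*\le\|w(\Lambda_a)\|\,\|v^{a,b}-d\|+\sup_{\lambda\ge\Lambda_a}e(\lambda). \tag{3.4}$$

**Proof of Theorem 2.3(a)** Here $\bar x^t=x^{0,t}$. Integration of (3.2) over $[0,\Lambda_t]$ gives

$$\|w(\Lambda_t)\|^2+2\Lambda_t\big(f(x^{0,t})-f^*\big)+2\int_0^{\Lambda_t}\Delta(u(\lambda))\,d\lambda\le\|u^0\|^2+E(0,\Lambda_t)=o(\Lambda_t). \tag{3.5}$$

Thus $\limsup_t f(x^{0,t})\le f^*$. As $f$ is bounded on $X$, we also obtain $\|w(\Lambda_t)\|^2=O(\Lambda_t)$, and hence $v^{0,t}\to d$. By (3.3), every limit point $x$ of $\{x^{0,t}\}$ satisfies $g(x)\le d$ and $f(x)\le f^*$, so $x\in X_f^*$. Compactness of $X$ completes the proof. □

**Corollary 3.3** (Deviation from the linear drift) *Under (2.3), $\|w(\Lambda_t)\|=o(\Lambda_t^{1/2})$ and $\liminf_{\lambda\to\infty}\Delta(u(\lambda))=0$.*

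*Proof* Insert $f(x^{0,t})\to f^*$ into (3.5). □

## 4 The mean dual velocity over short windows

In view of (3.3) and (3.4), we need a bound on $\|v^{a,b}-d\|$. It must remain useful when $\Lambda_b-\Lambda_a\to0$, although $w$ may be unbounded. We compare the run with a chain of exact ascent trajectories, started ever closer to the window. Comparisons of discrete and continuous trajectories are classical [13], and the passage from long to short windows is in the spirit of [15].

### 4.1 The dual ascent flow

We apply [4, Thm. 3.1 and Lemma 3.3] to the sum of $-\theta$ and the indicator function of $\mathbb R^m_+$. These results provide, for each starting time $\lambda_0$ and each starting point in $\mathbb R_+^m$, a Lipschitz curve $y:[\lambda_0,\infty)\to\mathbb R^m_+$, which we call a *flow*. Its right derivative $y'$ exists everywhere, $\|y'\|$ is nonincreasing, $(\theta\circ y)'=\|y'\|^2$ almost everywhere, and

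$$y'(\lambda)^\top(y(\lambda)-v)\le\theta(y(\lambda))-\theta(v)\quad\text{for all }v\ge0 . \tag{4.1}$$

If $z$ is the interpolated run $u(\cdot)$ we set $E_z:=E$, and if $z$ is a flow we set $E_z:=0$.

**Lemma 4.1** (Properties of flows) *Let $y$ be a flow starting at time $\lambda_0$, and let $h>0$.*

(a) *For all $\lambda\ge\lambda_0$, $d^\top y'(\lambda)\ge\|d\|^2$.*

(b) $h\|y'(\lambda_0+h)\|\le\|y(\lambda_0+h)-y(\lambda_0)\|$.

(c) $\rho(y'(\lambda_0+h))^2\le2\Delta(y(\lambda_0))/h$.

(d) *If $z$ is the interpolated run or a flow, $\lambda_1\le\lambda_2$ and $\sigma\in\mathbb R$, then, whenever the terms are defined,*

$$\|z(\lambda_2)-y(\lambda_2-\sigma)\|^2\le\|z(\lambda_1)-y(\lambda_1-\sigma)\|^2+E_z(\lambda_1,\lambda_2).$$

*Proof* Taking $v=y(\lambda)+d$ in (4.1) gives (a). For (b) and (c), let $\lambda_0=0$. Integrating (4.1), and then integrating by parts, we obtain

$$\begin{aligned}\|y(h)-v\|^2-\|y(0)-v\|^2&\le2h\big[\theta(y(h))-\theta(v)\big]-2\int_0^h\lambda\|y'(\lambda)\|^2d\lambda\\&\le2h\big[\theta(y(h))-\theta(v)\big]-h^2\|y'(h)\|^2 .\end{aligned}$$

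The choice $v=y(h)$ gives (b). Next choose $v=y(0)$ and put $p:=y(h)-y(0)$. Since $\Delta(y(h))\ge0$,

$$h^2\|y'(h)\|^2\le2h\Delta(y(0))+2h\,d^\top p-\|p\|^2\le2h\Delta(y(0))+h^2\|d\|^2,$$

which is (c).

For (d), apply (3.1) or (4.1) to $z$ at time $\lambda$ with $v=y(\lambda-\sigma)$. Apply (4.1) to $y$ at time $\lambda-\sigma$ with $v=z(\lambda)$. When the two inequalities are added the values of $\theta$ cancel, and integration gives the claim. □

Part (c) is a continuous-time counterpart of [14, Thm. 3.4]. The next lemma controls the excess speed $\rho$ itself. A perturbation bound on the speed alone would lose a square root when $d\neq0$.

**Lemma 4.2** (Stability of the excess speed) *Let $y$ be a flow defined on $[\lambda-h,\lambda+h]$, and let $z$ be the interpolated run or a flow defined on $[\lambda,\lambda+h]$. If $\xi\ge0$ and $\xi^2\ge\|z(\lambda)-y(\lambda)\|^2+E_z(\lambda,\lambda+h)$, then*

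$$\rho\Big(\frac{z(\lambda+h)-z(\lambda)}h\Big)\le\rho(y'(\lambda-h))+\frac{2\xi}h .$$

*Proof* Let $r:=\rho(y'(\lambda-h))$ and $\hat E:=E_z(\lambda,\lambda+h)$, and put

$$A:=y(\lambda)-y(\lambda-h),\quad B:=y(\lambda+h)-y(\lambda),\quad \zeta_0:=z(\lambda)-y(\lambda),\quad\zeta_1:=z(\lambda+h)-y(\lambda+h).$$

On $[\lambda-h,\lambda+h]$ we have $\|y'\|^2\le\|d\|^2+r^2$. Lemmas 4.1(a) and 3.1(b) then give $\|y'-d\|\le r$. Therefore $\|A\|^2\le h^2(\|d\|^2+r^2)$ and $\|A-B\|\le2hr$. Lemma 4.1(d), with $\sigma=0$ and with $\sigma=h$, yields

$$\|\zeta_1\|\le\xi,\qquad\|\zeta_1+B\|^2\le\|\zeta_0+A\|^2+\hat E.$$

Consequently,

$$\begin{aligned}\|z(\lambda+h)-z(\lambda)\|^2&=\|\zeta_1+B\|^2-2\zeta_0^\top(\zeta_1+B)+\|\zeta_0\|^2\\&\le\|A\|^2+2\zeta_0^\top(A-B)+2\|\zeta_0\|^2+\hat E-2\zeta_0^\top\zeta_1\\&\le h^2\|d\|^2+h^2r^2+4hr\xi+4\xi^2\\&=h^2\|d\|^2+(hr+2\xi)^2.\qquad\square\end{aligned}$$

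### 4.2 The window estimate

**Proposition 4.3** (Mean velocity over a window) *Assume (2.3) and (2.4). For each run there is a constant $C$ such that, whenever $a<b$ and $\Lambda_b-\Lambda_a\le\Lambda_b/8$,*

$$\|v^{a,b}-d\|\le\rho(v^{a,b})\le C\big((b-a)^{-1/2}+\Lambda_b^{-1/2}\big).$$

*Proof* The first inequality holds because $v^{a,b}\in K$. Put $T:=\Lambda_b$, $\tau:=\Lambda_b-\Lambda_a$, and

$$h_k:=2^k\tau,\qquad\lambda_k:=T-3h_k+2\tau,\qquad k\ge0.$$

Then $\lambda_0=\Lambda_a$ and $\lambda_k-h_k=\lambda_{k+1}+h_{k+1}$. Let $J\ge0$ be the largest integer with $h_J\le T/8$, so that $h_J>T/16$ and $\lambda_J-h_J\ge T/2$.

Let $y_0:=u(\cdot)$. For $1\le k\le J$, let $y_k$ be the flow starting from $u(\lambda_k)$ at time $\lambda_k$. Let $y_{J+1}$ be the flow starting from $u^0$ at time $0$. For $0\le k\le J$ define

$$c_k:=\rho\Big(\frac{y_k(\lambda_k+h_k)-y_k(\lambda_k)}{h_k}\Big),\qquad r_{k+1}:=\rho\big(y_{k+1}'(\lambda_k-h_k)\big).$$

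Lemma 4.1(b) gives $r_k\le c_k$ for $1\le k\le J$, and Lemma 4.1(c) gives $r_{J+1}^2\le4\Delta(u^0)/T$. Lemma 4.2, with $z=y_k$ and $y=y_{k+1}$, gives $c_k\le r_{k+1}+2\xi_k/h_k$. By Lemma 4.1(d), we may here take $\xi_k^2=E(T-6h_k,T)$ for $k<J$, and $\xi_J^2=E(0,T)$. Since $c_0=\rho(v^{a,b})$, these inequalities combine to give

$$\rho(v^{a,b})\le2\sqrt{\frac{\Delta(u^0)}T}+\frac{32\sqrt{E(0,T)}}T+2\sum_{k<J}\frac{\sqrt{E(T-6h_k,T)}}{h_k}. \tag{4.2}$$

The first two terms are $O(T^{-1/2})$.

To bound the sum, let $\alpha(\lambda):=\alpha_s$ on $[\Lambda_s,\Lambda_{s+1})$. This function is nonincreasing, and $e(\lambda)=O(\alpha(\lambda))$. Hence the $k$th summand is at most

$$C_1\sqrt{\frac{\alpha(T-6h_k)}{h_k}}\le C_2\int_{T-12h_k}^{T-6h_k}\frac{\alpha(\lambda)^{1/2}}{(T-\lambda)^{3/2}}\,d\lambda ,$$

with constants independent of $a$, $b$ and $k$. For $k<J$ these intervals do not overlap, and they lie in $[T/4,\Lambda_a)$. An interval $[\Lambda_s,\Lambda_{s+1})$ that meets this range satisfies $b-1-s\ge b-a$ and $s+1>T/(4\alpha_0)$. Since $\alpha_j\ge2^{-\nu}\alpha_s$ for $j\le2s+1$, its total contribution to the integrals is at most

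$$\Big(\frac{\alpha_s}{T-\Lambda_{s+1}}\Big)^{3/2}\le\Big(\frac{2^\nu}{\min\{s+1,\ b-1-s\}}\Big)^{3/2}.$$

The sum in (4.2) is therefore at most a constant times

$$\sum_{j\ge b-a}j^{-3/2}+\sum_{j>T/(4\alpha_0)}j^{-3/2},$$

and the proposition follows. □

**Corollary 4.4** (Two window scales) *Assume (2.3) and (2.4). Let $a\to\infty$ and $b-a\to\infty$, with $b-a=O(\Lambda_a)$. Then $\operatorname{dist}(x^{a,b};X_0^*)\to0$. If also $\Lambda_a=O(b-a)$, then $\limsup F^{a,b}\le f^*$.*

*Proof* We have $\Lambda_b-\Lambda_a\le\alpha_a(b-a)=o(\Lambda_a)$, so Proposition 4.3 applies and $v^{a,b}\to d$. The first claim follows from (3.3), Lemma 3.1(a) and compactness. Under the additional assumption, $\|v^{a,b}-d\|=O(\Lambda_a^{-1/2})$. The second claim then follows from (3.4) and Corollary 3.3. □

## 5 Primal convergence for general weights

Short windows are asymptotically least infeasible, so their objective values are asymptotically at least $f^*$. Over about $\Lambda_s$ iterations the mean objective value is asymptotically at most $f^*$. The short windows whose values exceed $f^*$ by a fixed amount must therefore form a thin set.

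**Proof of sufficiency in Theorem 2.3(b) and (c)** Assume (W1). Since $\mu_t^t=0$, we have $\max_s\mu_s^t\le V_t\to0$. Choose nondecreasing positive integers $\ell_t\to\infty$ such that $\ell_tV_t\to0$ and $\ell_t=o(\Lambda_t)$. Partition the indices into blocks $B_j:=[a_j,a_{j+1})$, where $a_0:=0$ and $a_{j+1}:=a_j+\ell_{a_j}$. Put

$$z^j:=x^{a_j,a_{j+1}},\qquad\tau_j:=\Lambda_{a_{j+1}}-\Lambda_{a_j},\qquad\pi_j^t:=\mu^t(B_j).$$

Then $\sum_j\pi_j^t=1$, and $\pi_j^t\to0$ for each fixed $j$.

Every block that meets $[0,t)$ has at most $\ell_t$ elements. Comparing both $\mu_s^t$ and $\pi_j^t\alpha_s/\tau_j$ with $\pi_j^t/|B_j|$, we obtain

$$\sum_j\sum_{s\in B_j}\Big|\mu_s^t-\pi_j^t\frac{\alpha_s}{\tau_j}\Big|\le\ell_tV_t+\sum_j\pi_j^t\Big(\frac{\alpha_{a_j}}{\alpha_{a_{j+1}}}-1\Big).$$

The right-hand side tends to zero, because $\alpha_{a_j}/\alpha_{a_{j+1}}\to1$ by (2.5). Hence

$$\bar x^t-\sum_j\pi_j^tz^j\to0. \tag{5.1}$$

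By Corollary 4.4, $\operatorname{dist}(z^j;X_0^*)\to0$. As the distance to $X_0^*$ is a convex function, (5.1) gives $\operatorname{dist}(\bar x^t;X_0^*)\to0$. This proves sufficiency in (b).

The numbers $\phi_j:=f(z^j)-f^*$ are bounded, and $\liminf_j\phi_j\ge0$. Fix $\delta>0$, and let $S$ be the union of the blocks with $\phi_j>\delta$. We claim that $S$ is thin.

Given a large $s$, let $[a,b)$ be the union of the blocks that meet $[s,s+\Lambda_s)$. Each of them has at most $\ell_{2s}=o(\Lambda_s)$ elements. By (2.5), the ratios $(b-a)/\Lambda_s$, $\Lambda_a/\Lambda_s$ and $\alpha_a/\alpha_b$ all tend to one. Corollary 4.4 and (3.3) now give

$$\frac1{\Lambda_b-\Lambda_a}\sum_{j:\,B_j\subseteq[a,b)}\tau_j\phi_j\le F^{a,b}-f^*\le o(1).$$

The numbers $\phi_j$ in this sum are bounded below by $-o(1)$, uniformly in $j$. It follows that

$$\delta\sum_{r\in S\cap[a,b)}\alpha_r=o(\Lambda_b-\Lambda_a).$$

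Thus $|S\cap[a,b)|=o(\Lambda_s)$, as claimed.

If (W2) holds, then $\mu^t(S)\to0$, and so $\limsup_t\sum_j\pi_j^t\phi_j\le\delta$. Since $\delta$ is arbitrary and $f$ is convex and uniformly continuous on $X$, (5.1) yields $\limsup_tf(\bar x^t)\le f^*$. Every limit point of $\{\bar x^t\}$ therefore belongs to $X_f^*$. □

## 6 Necessity of the conditions on the weights

Assumptions (2.3) and (2.4) are in force throughout this section.

### 6.1 Necessity of vanishing variation

**Proof of necessity of (W1) in Theorem 2.3(b) and (c)** Let $X=[-1,1]$, $f\equiv0$ and $g(x)=(x,-x,1)^\top$. This program is inconsistent, and $X_0^*=X_f^*=\{0\}$. Its subproblem is to minimize $(u_1-u_2)x$ over $X$. Suppose that $\bar x^t\to0$ in every exact run.

Start at $u^0=(\alpha_0,\alpha_0,0)^\top$. Let $P$ be the set of even indices or the set of odd indices; in the latter case set $x^0:=0$. For $s\in P$ choose any sign $\sigma_s\in\{-1,1\}$, and set

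$$x^s:=\sigma_s\alpha_{s+1}/\alpha_s,\qquad x^{s+1}:=-\sigma_s .$$

At each $s\in P$ we have $u_1^s=u_2^s=\alpha_0$. One step later these multipliers equal $\alpha_0+\sigma_s\alpha_{s+1}$ and $\alpha_0-\sigma_s\alpha_{s+1}$. The run is therefore exact, and

$$\bar x^t=\sum_{s\in P}\sigma_sD_s^t,\qquad D_s^t:=\alpha_{s+1}\Big(\frac{\mu_s^t}{\alpha_s}-\frac{\mu_{s+1}^t}{\alpha_{s+1}}\Big).$$

Adding the two parities shows that $\sum_s\sigma_sD_s^t\to0$ for every sign sequence. The sequences $D^t$ are bounded in $\ell^1$, and the sign sequences span a dense subspace of $\ell^\infty$. Hence $D^t\to0$ weakly in $\ell^1$. By Schur's theorem, weakly convergent sequences in $\ell^1$ converge in norm, so $\sum_s|D_s^t|\to0$.

For fixed $r>s$ it follows that $1\ge\sum_{j<r}\mu_j^t=\Lambda_r\mu_s^t/\alpha_s+o(1)$. Since $\Lambda_r$ can be arbitrarily large, $\mu_s^t\to0$ for each fixed $s$. As $\alpha_{s+1}/\alpha_s\to1$, we conclude that

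$$V_t\le\sum_s|D_s^t|+\sum_s\mu_s^t\Big(1-\frac{\alpha_{s+1}}{\alpha_s}\Big)\to0.\qquad\square$$

### 6.2 Poor subproblem solutions on a thin set

In the following construction the first multiplier acts as a clock. The second is driven slowly outwards until it reaches a barrier, at which expensive subproblem solutions are nearly optimal. The last two multipliers make these solutions exactly optimal at prescribed iterations.

**Proposition 6.1** (Realization of a thin set) *Let $S$ be thin, let $c,\beta\in(0,1]$, and let $\mathcal T$ be an infinite set of positive integers. There exist an inconsistent program (2.1) with $n=5$, $m=4$, linear $f$ and $g$, and $f^*\le0$, an exact run on it, and elements $t_1<t_2<\cdots$ of $\mathcal T$, with the following properties. For all $s$ we have $f(x^s)\ge-\beta/2$, and for all $k\ge1$,*

$$f(x^s)\ge1-\beta/2\quad\text{whenever}\quad s\in S_k:=\{s\in S\mid s<t_k,\ \Lambda_s\ge c\Lambda_{t_k}\}.$$

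*Proof* *Step 1: parameters.* Let $a(t)$ and $b(t)$ be the first indices $s$ with $\Lambda_s\ge c\Lambda_t/2$ and $\Lambda_s\ge c\Lambda_t$, respectively. Put $L(t):=\lceil\Lambda_t\rceil$. Let $H(t)$ be one plus the largest number of elements of $S\cap[a(t),t)$ among $L(t)$ consecutive integers.

The part of $[a(t),t)$ within $L(t)$ consecutive integers is covered by a bounded number of intervals $[s,s+\Lambda_s)$ with $a(t)\le s<t$. Thinness thus gives $H(t)=o(\Lambda_t)$. We also have $L(t)=o(a(t))$ and $\Lambda_{b(t)}-\Lambda_{a(t)}\ge c\Lambda_t/2-\alpha_0$.

Set $\delta_k:=\beta2^{-k-2}$, $t_0:=0$, $R_0:=\max\{1,\alpha_0\}$ and $\kappa_0:=1$. For $k\ge1$, write $a_k,b_k,L_k,H_k$ for the above quantities at $t=t_k$, and put $R_k:=\max\{4R_{k-1},\sqrt{2H_k}\}$. By the preceding estimates and (2.5), we can choose $t_k\in\mathcal T$ recursively so large that

$$a_k\ge t_{k-1},\qquad\alpha_{a_k}\le\tfrac12,\qquad\alpha_s\le2\alpha_{s+L_k}\ \text{ for all }s\ge a_k, \tag{6.1}$$

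$$8H_k\le\delta_kL_k,\qquad6R_k^2\le\delta_k(\Lambda_{b_k}-\Lambda_{a_k}),\qquad2R_k\le\kappa_{k-1}\Lambda_{a_k}. \tag{6.2}$$

We then set

$$\kappa_k:=\min\Big\{\kappa_{k-1},\ \frac1{4\Lambda_{t_k}},\ \frac{\delta_k}{4R_k^2}\Big\}.$$

Note that $S_k=S\cap[b_k,t_k)$. Let $S':=\bigcup_kS_k$.

*Step 2: the program.* Let $\mathbf e_0,\dots,\mathbf e_4$ be the unit vectors of $\mathbb R^5$, and let $f(x):=x_0$ and $g_i(x):=x_i$ for $1\le i\le4$. Define $X:=\mathbf e_1+Y+Z+B$, where

$$\begin{aligned}Y&:=\Big\{\sum_{j\ge1}\sigma_j\delta_j(R_j^{-1}\mathbf e_2-2\mathbf e_0)\ \Big|\ \sigma_j\in[0,1]\Big\},\\ Z&:=\operatorname{cl\,conv}\big(\{0\}\cup\{z^{j,i}\mid j\ge1,\ i\in\{3,4\}\}\big),\qquad z^{j,i}:=\mathbf e_0+\kappa_j\mathbf e_1-R_j^{-1}\mathbf e_2-\mathbf e_i,\\ B&:=[0,1]\mathbf e_3+[0,1]\mathbf e_4 .\end{aligned}$$

The set $X$ is convex and compact, and $g_1\ge1$ on $X$. Hence the program is inconsistent, $\mathbf e_1\in X_0^*$, and $f^*\le0$. The subproblem separates over $Y$, $Z$ and $B$, and

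$$\mathcal L(z^{j,i},u)=Q_j(u)-u_i,\qquad\text{where}\quad Q_j(u):=1+\kappa_ju_1-u_2/R_j .$$

*Step 3: the run.* Let $u^0:=0$ and $\eta^s\equiv0$. Put $i(s):=3$ for even $s$ and $i(s):=4$ for odd $s$. We take $x^s:=\mathbf e_1+y^s+z^s+p^s$, with the three parts chosen as follows.

- The point $y^s\in Y$ has $\sigma_j=1$ if $u_2^s\le2R_j$, and $\sigma_j=0$ otherwise.
- If $s\in S_k$, then $z^s:=z^{k,i(s)}$. If $s\notin S'$ and all $Q_j(u^s)\ge0$, then $z^s:=0$. In the remaining case $z^s:=z^{j,i(s)}$, where $j$ minimizes $Q_j(u^s)$. The minimum is attained since $Q_j(u^s)\to1$ as $j\to\infty$.
- If $s+1\in S'$, then $p^s:=(\alpha_{s+1}/\alpha_s)\mathbf e_{i(s+1)}$. Otherwise $p^s:=0$.

Since $2\sum_{j\ge1}\delta_j=\beta/2$, the asserted bounds on $f(x^s)$ hold. It remains to show that the run is exact.

As $0\notin S'$, induction in (2.2) shows that $u^s_{i(s+1)}=0$ for all $s$, and that $u^s_{i(s)}$ equals $\alpha_s$ for $s\in S'$ and zero otherwise. Therefore $y^s$ and $p^s$ are always optimal in their parts of the subproblem, and so is $z^s$ for $s\notin S'$. For $s\in S_k$ it suffices to prove that

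$$Q_k(u^s)\le\alpha_s\le\tfrac12\le Q_j(u^s)\quad\text{for all }j\ne k. \tag{6.3}$$

The middle inequality follows from (6.1).

*Step 4: the indices $j\neq k$.* We have $\Lambda_s\le u_1^s\le2\Lambda_s$, so $\kappa_ku_1^s\le\frac12$ for $s\le t_k$. We claim that $u_2^s\le2R_k$ for $s\le t_k$. Suppose that this holds at some $s<t_k$.

If $u_2^s\le\frac32R_k$, the next step adds at most $\alpha_0\le R_k/2$. Otherwise $Q_k(u^s)<0$, while $Q_j(u^s)\ge\frac12$ for $j>k$. Then $z^s=z^{j,i(s)}$ for some $j\le k$, whether or not $s\in S'$. Since $u_2^s>2R_{k-1}$, we obtain

$$g_2(x^s)\le\sum_{j\ge k}\frac{\delta_j}{R_j}-\frac1{R_k}\le0 .$$

The claim follows by induction.

For $a_k\le s<t_k$, the claim gives $Q_j(u^s)\ge\frac12$ when $j>k$. When $j<k$, the claim and (6.2) give $Q_j(u^s)\ge1+\kappa_{k-1}\Lambda_{a_k}-2R_k\ge1$.

*Step 5: the index $k$.* Write $q_s:=Q_k(u^s)$. Let $\chi_s:=1$ if $z^s\ne0$, and $\chi_s:=0$ otherwise. Consider $a_k\le s<t_k$. By Step 4, $\chi_s=1$ implies that $z^s=z^{k,i(s)}$, and that $s\in S$ or $q_s<0$. Moreover, $g_2(x^s)\ge(\delta_k-\chi_s)/R_k$. Hence

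$$q_{s+1}\le q_s+\alpha_s\Big(2\kappa_k-\frac{\delta_k-\chi_s}{R_k^2}\Big)\le q_s+\frac{\alpha_s}{R_k^2}\Big(\chi_s-\frac{\delta_k}2\Big). \tag{6.4}$$

Fix $s\in[b_k,t_k)$. Let $r$ be the last index in $[a_k,s)$ with $q_r<0$, or let $r:=a_k$ if there is none. Any interval of at most $L_k$ indices in $[r,s)$ contains at most $H_k$ indices $j$ with $\chi_j=1$.

Cut $[r,s)$ into pieces of length $L_k$, followed by at most one shorter piece. By (6.1) and (6.2), each full piece satisfies

$$\sum_j\alpha_j\chi_j\le\frac{2H_k}{L_k}\sum_j\alpha_j\le\frac{\delta_k}4\sum_j\alpha_j .$$

On the shorter piece, $\sum_j\alpha_j\chi_j\le2H_k\alpha_s\le R_k^2\alpha_s$. Summing (6.4) over $[r,s)$ therefore gives

$$q_s\le\alpha_s+\Big[q_r-\frac{\delta_k(\Lambda_s-\Lambda_r)}{4R_k^2}\Big].$$

If $q_r<0$, the bracket is negative. Otherwise $r=a_k$ and $q_r\le\frac32$, and the bracket is nonpositive by (6.2). This proves (6.3), and the proposition follows. □

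**Proof of necessity of (W2) in Theorem 2.3(c)** Suppose that $S$ is thin and that, for some $\beta>0$, $\mu^t(S)\ge2\beta$ for infinitely many $t$. By (R), there are $c\in(0,1)$ and an infinite set $\mathcal T$ such that

$$\mu^t(\{s\in S\mid\Lambda_s\ge c\Lambda_t\})\ge\beta,\qquad t\in\mathcal T.$$

In the run given by Proposition 6.1, linearity of $f$ yields $f(\bar x^{t_k})\ge\beta/2$ for all $k$, whereas $f^*\le0$. Thus $\operatorname{dist}(\bar x^t;X_f^*)\not\to0$. This completes the proof of Theorem 2.3. □

## 7 Illustrations and a non-ergodic result

### 7.1 Monotone weights and windows

For weights with the monotonicity property used in [8,16], the two conditions reduce to one.

**Corollary 7.1** (Monotone weights) *Assume (2.3) and (2.4), and let $\mu_s^t/\alpha_s$ be nondecreasing in $s\in[0,t)$ for each $t$. Then $\operatorname{dist}(\bar x^t;X_f^*)\to0$ in every run on every program (2.1) if and only if*

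$$\mu^t([t-M_t,t))\to0\quad\text{for every sequence of nonnegative integers }M_t=o(\Lambda_t). \tag{7.1}$$

*Proof* Monotonicity gives $\mu^t([0,r))\le\Lambda_r/\Lambda_t$ for $r\le t$. Hence (R) holds, and $\mu_s^t\to0$ for each fixed $s$.

Suppose that (7.1) fails. Then $\mu^t([t-M_t,t))$ is bounded away from zero on an infinite set $\mathcal T$, each element of which we may take to be at least twice the preceding one. Put

$$S:=\bigcup_{t\in\mathcal T}[t-M_t,t). \tag{7.2}$$

If $[s,s+\Lambda_s)$ meets the interval ending at $t$, then $t/s\to1$ and $\Lambda_t/\Lambda_s\to1$ as $s\to\infty$, by (2.5). For large $s$ it therefore meets at most one of the intervals, and that interval has length $o(\Lambda_s)$. Thus $S$ is thin, and (W2) fails.

Suppose instead that (7.1) holds. The total upward variation of $\mu^t$ is at most its total downward variation. Hence

$$V_t\le2\mu_{t-1}^t+2\sum_s\mu_s^t\Big(1-\frac{\alpha_{s+1}}{\alpha_s}\Big)\to0,$$

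which is (W1).

To verify (W2), let $S$ be thin, let $c\in(0,1)$, and put $I:=\{s<t\mid\Lambda_s\ge c\Lambda_t\}$. Cut the indices, backwards from $t$, into blocks of length $L:=\lceil\Lambda_t\rceil$. As in Step 1 above, the largest number $M_t$ of elements of $S\cap I$ in one block is $o(\Lambda_t)$. For large $t$, monotonicity and (2.5) give $\mu_s^t\le2\mu_r^t$ whenever $s\in I$ and $s\le r<\min\{t,s+2L\}$.

We compare the elements of $S\cap I$ in each block with the whole of the next block, and those in the last block with the last $M_t$ indices. This yields

$$\mu^t(S\cap I)\le2M_t/L+2\mu^t([t-M_t,t))\to0 .$$

Together with (R), this gives (W2). Theorem 2.3(c) now yields both implications. □

**Proof of Corollary 2.4** Equal weights on the last $N_t$ indices satisfy the hypothesis of Corollary 7.1, and $\mu^t([t-M_t,t))=\min\{1,M_t/N_t\}$. Thus (7.1) is equivalent to $\liminf_tN_t/\Lambda_t>0$.

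If this fails, form the thin set (7.2) with $M_t=N_t$ on a set $\mathcal T$ along which $N_t/\Lambda_t\to0$. Apply Proposition 6.1 with $c=\frac12$ and $\beta=1$. For large $k$ the whole window ending at $t_k$ lies in $S_k$. Hence $f\ge\frac12$ on the convex hull of its subproblem solutions, whereas $f^*\le0$. □

As an illustration, let $\alpha_t=(t+1)^{-q}$ with $0<q\le1$, and let $\epsilon_t=O(\alpha_t)$. The table states exactly when convergence to $X_f^*$ holds in every run on every program (2.1).

| Averaging rule | Condition |
|---|---|
| The $s^k$-rule of [8]: $\mu_s^t\propto(s+1)^k$, $k\ge0$ | none |
| Mean of the last $N_t$ solutions, $q<1$ | $\liminf_t N_t/t^{1-q}>0$ |
| Mean of the last $N_t$ solutions, $q=1$ | $\liminf_t N_t/\log t>0$ |
| $\bar x^{t+1}=(1-\omega_t)\bar x^t+\omega_tx^t$, where $\omega_t=(t+1)^{-p}$, $0<p\le1$ | $p+q\ge1$ |

Under the first rule, the last $M_t$ indices have weight $O(M_t/t)$. The last rule is exponential smoothing, the type of averaging used in [2]. Its weights are nondecreasing in $s$, because $\omega_{s+1}^{-1}-\omega_s^{-1}\le1$. Its last $M_t$ indices have weight $1-\prod_{s=t-M_t}^{t-1}(1-\omega_s)$, so (7.1) holds if and only if $\omega_t\Lambda_t$ is bounded.

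### 7.2 Convergence without averaging

We finally return to assumption (2.3) alone. The level-crossing and midpoint argument below is due to Beretta et al. [3], who use it for constant step lengths and functions possessing a minimizer. Lemma 3.1(c) allows us to apply it to $\Delta$, although the method does not follow subgradients of that function.

**Theorem 7.2** (Convergence of the last iterate) *Under (2.3), every run satisfies $\theta(u^t)-d^\top u^t\to f^*$. If $f$ is strictly convex on $X$, then $\{x^t\}$ converges to the unique point of $X_f^*$.*

*Proof* Let $D(\lambda):=\Delta(u(\lambda))\ge0$ and $M:=2m+2$. Suppose that $\limsup_{\lambda\to\infty} D(\lambda)>Mc$ for some $c>0$. By Corollary 3.3 and continuity, there are times $\lambda_0<\lambda_M$ such that $D(\lambda_0)<c$, $D(\lambda_M)=Mc$, and $e\le c/2$ on $[\lambda_0,\infty)$.

For $1\le i<M$, let $\lambda_i$ be the last time in $[\lambda_0,\lambda_M]$ at which $D=ic$. These times increase with $i$, and $D\ge ic$ on $[\lambda_i,\lambda_M]$. The vectors $p_i:=w(\lambda_i)-w(\lambda_M)$ are nonzero, since $p_i=0$ would imply $D(\lambda_M)\le D(\lambda_i)$ by Lemma 3.1(c).

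Let $1\le i<j<M$ and $z:=\frac12(w(\lambda_i)+w(\lambda_j))$. For $\lambda\in[\lambda_j,\lambda_M]$, the point $v:=z+\lambda d$ is the midpoint of $u(\lambda_i)+(\lambda-\lambda_i)d$ and $u(\lambda_j)+(\lambda-\lambda_j)d$. Lemma 3.1 gives $v\ge0$ and $\Delta(v)\le(j-\frac12)c$. By (3.1), almost everywhere on this interval,

$$\tfrac12\big(\|w-z\|^2\big)'=(u'-d)^\top(u-v)\le\Delta(v)-D+e\le0 .$$

Thus $\|w(\lambda_M)-z\|\le\|w(\lambda_j)-z\|$, which is equivalent to $p_i^\top p_j\le0$. But $\mathbb R^m$ contains at most $2m$ nonzero vectors with pairwise nonpositive inner products, and we have found $2m+1$. Hence $D(\lambda)\to0$, which is the first claim.

Let $x^*\in X_f^*$. Then $\mathcal L(x^*,u^t)\le\theta(u^t)+\Delta(u^t)$ and $\mathcal L(x^t,u^t)\le\theta(u^t)+\epsilon_t$. At the midpoint of $x^t$ and $x^*$ the Lagrangian is at least $\theta(u^t)$. By convexity of $g$,

$$\frac{f(x^t)+f(x^*)}2-f\Big(\frac{x^t+x^*}2\Big)\le\frac{\epsilon_t+\Delta(u^t)}2\to0 .$$

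If $f$ is strictly convex, every limit point of $\{x^t\}$ therefore equals $x^*$. □

## 8 Conclusions and further research

Under the divergent series rule (2.3), the classical ergodic sequence solves the selection problem of every convex program (2.1), whether or not that problem has Lagrange multipliers. Under the regularity assumption (2.4), condition (W1) characterizes the weights that always yield least infeasibility. Among weights satisfying (R), conditions (W1) and (W2) together characterize those that always yield optimality. The resulting threshold for a window is of the order of $\Lambda_t$ iterations.

Three questions remain. For weights violating (R), we have proved only the sufficiency of (W2). Our characterizations do not cover irregular step lengths, although the estimate (4.2) holds for them. Finally, the runs in Sect. 6 use particular choices among tied subproblem solutions, and we do not know whether a suitable tie-breaking rule permits shorter windows.
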